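\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\eps}{\epsilon}

\title{Density estimation at polylogarithmic cost for McKean--Vlasov SDEs with exponentially decaying Hermite coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

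\begin{abstract}
We consider McKean--Vlasov SDEs in a fixed dimension $d$. The interaction kernels are Lipschitz with two bounded continuous derivatives in the state variable, the diffusion may degenerate, and the Hermite coefficients of the marginal laws decay exponentially, uniformly in time. For such equations Belomestny, Szpruch and Tan obtained the complexities $O(\eps^{-2}|\log\eps|^5)$ for the density and $O(\eps^{-2}|\log\eps|^4)$ for expectations. We give a deterministic algorithm that computes the density with $O(|\log\eps|^{2d+3})$ real-number operations. It uses point values of the initial density and $O(|\log\eps|^{2d})$ evaluations of the projected kernels and their derivatives. We prove that this number of evaluations is optimal, even among adaptive randomised algorithms. For expectations of $C^2_b$ payoffs given by point values, the randomised complexity has exact order $\eps^{-2d/(d+4)}$. The cost of the density remains polylogarithmic under stretched exponential decay if the diffusion kernel is bounded. We verify this decay for uniformly elliptic equations with bounded Gevrey kernels and a Gevrey initial density with stretched exponential tails.
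\end{abstract}

\section{Introduction}

A diffusion whose coefficients depend on its own law describes a typical member of a large, weakly interacting population. Such processes go back to McKean \cite{McKean}, and their basic theory can be found in Sznitman \cite{Sznitman}. Given a horizon $T>0$ and an $r$-dimensional Brownian motion $W$, we study
\begin{equation}\label{eq:mv}
dX_t=b_t(X_t)\,dt+\sigma_t(X_t)\,dW_t,\qquad
(b_t,\sigma_t)(x)=\int_{\R^d}(\bar b,\bar\sigma)(x,y)\,\mu_t(dy),
\end{equation}
where $\mu_t=\mathrm{Law}(X_t)$ and $X_0$ is square integrable and independent of $W$. With $a_t=\sigma_t\sigma_t^T$, the density, also denoted by $\mu_t$, solves the nonlinear Fokker--Planck equation
\begin{equation}\label{eq:fp}
\partial_t\mu_t=\frac12\sum_{i,j=1}^d\partial_i\partial_j\big(a_{t,ij}\,\mu_t\big)-\sum_{i=1}^d\partial_i\big(b_{t,i}\,\mu_t\big).
\end{equation}

The classical approximation of \eqref{eq:mv} is a time-discretised particle system \cite{AK,BT}. Much work has gone into bringing the cost of a root mean square error $\eps$ down to about $\eps^{-2}$. This includes multi-index sampling \cite{HT}, iterative and antithetic multilevel Monte Carlo (MLMC) \cite{STT,ST}, and multilevel Picard approximations \cite{HKN,NNS}. Recently, Bouillon and Samaey \cite{BS} proved the bound $O(\eps^{-2-\delta})$, for every $\delta>0$, for a single-ensemble scheme with Lipschitz coefficients that depend on finitely many expectations. Higher algebraic orders of convergence have been obtained by cubature on Wiener space for smooth coefficients \cite{CM}, and pursued by quasi-Monte Carlo methods \cite{BHTW,HPT}. Gomes, Pavliotis and Vaes \cite{GPV} apply a Hermite--Galerkin method to McKean--Vlasov equations and study its convergence in the nonlinear case numerically.

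Our starting point is the projection method of Belomestny and Schoenmakers \cite{BSch}. Let $\varphi_\bk$, $\bk\in\mathbb N_0^d$, be the Hermite functions, let $|\bk|=\max_i k_i$, and set
\begin{equation}\label{eq:abg}
\gamma_\bk(t)=\E[\varphi_\bk(X_t)],\qquad
(\alpha_\bk,\beta_\bk)(x)=\int(\bar b,\bar\sigma)(x,y)\,\varphi_\bk(y)\,dy .
\end{equation}
Then $\mu_t=\sum\gamma_\bk(t)\varphi_\bk$ and $(b_t,\sigma_t)=\sum\gamma_\bk(t)(\alpha_\bk,\beta_\bk)$. If $\gamma_\bk$ decays exponentially in $|\bk|$, these sums can be cut at $|\bk|\le K$ with $K\asymp|\log\eps|$. Belomestny, Szpruch and Tan \cite{BST} make this assumption, treat $\alpha_\bk$ and $\beta_\bk$ as known functions, and apply iterative MLMC to the truncated equation. They obtain the cost $O(\eps^{-2}|\log\eps|^4)$ for expectations of $C^2_b$ payoffs \cite[Theorem~4]{BST} and $O(\eps^{-2}|\log\eps|^5)$ for the density.

We show that, under the same hypotheses, the density can be computed at a cost that contains no power of $1/\eps$, provided that the initial density can be evaluated pointwise. The obstacle is the low regularity of the kernels, which have only two derivatives in $x$. A Galerkin method needs integrals such as $\int\alpha_\bk\varphi_\bj\nabla\varphi_\bn$, and integrating a $C^2$ function to accuracy $\eps$ costs a power of $1/\eps$. We never compute these integrals. Instead we expand \eqref{eq:fp} by the product rule and impose it at $O(K^d)$ grid points. The grid is then used to differentiate and integrate only $\mu_t$ and $\varphi_\bk\mu_t$, so the residual is exponentially small although the kernels are not smooth.

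The main work is to prove that this non-conservative scheme is stable without ellipticity and with coefficients of linear growth. We use two smooth filters. The first acts on the symbol of the derivative, following the treatment of hyperbolic equations in \cite{KO,MMO}. The second acts on the Hermite expansion of the kernels and controls the nonlinearity uniformly in $K$. The resulting system of ODEs is cubic. We integrate it by Taylor series of growing order, a known route to high accuracy for polynomial ODEs \cite{BGP}.

In the real-number model, with $d$ and $T$ fixed, the results are as follows.
\begin{itemize}
\item The density is computed deterministically, uniformly in time, with $O(|\log\eps|^{2d+3})$ operations. Of these, $O(|\log\eps|^{2d})$ are evaluations of $\alpha_\bk,\beta_\bk$ and their derivatives (Theorem~\ref{thm:density}). For $d=1$ the total is $O(|\log\eps|^5)$, in place of $O(\eps^{-2}|\log\eps|^5)$.
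\item Expectations of $C^2_b$ payoffs are computed at cost $O(\eps^{-2d/(d+4)})$, and this order is optimal (Theorem~\ref{thm:exp}). For $d=1$ this is $O(\eps^{-2/5})$, in place of $O(\eps^{-2}|\log\eps|^4)$.
\item Every adaptive randomised algorithm for the density needs of order $|\log\eps|^{2d}$ evaluations of the projected kernels in the worst case (Theorem~\ref{thm:lower}).
\end{itemize}
Exponential decay is a strong hypothesis on the solution. We therefore prove the upper bounds also for stretched exponential decay, with larger powers of the logarithm and, if the decay is slow, a bounded diffusion kernel. Proposition~\ref{prop:gevrey} derives such decay from conditions on the data.

\section{Collocation with filtered projected coefficients}\label{sec:scheme}

\textbf{Projections.}
We write $\jb{x}=(1+|x|^2)^{1/2}$ and $|x|_\infty=\max_i|x_i|$. The order of a derivative $\partial^\nu$ is $|\nu|_1$, the norm of $L_2(\R^d)$ is $\|\cdot\|_2$, and $\cF$ is the unitary Fourier transform. Errors are measured in the norms
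\[
[f]_m=\max_{|\nu|_1\le m}\ \sup_x\ \jb{x}^m|\partial^\nu f(x)|,\qquad m\in\mathbb N_0 .
\]
Up to a constant, $[\cdot]_{d+1}$ dominates the $L_1$, $L_2$ and supremum norms.

In one dimension the Hermite functions are $\varphi_k(x)=(2^kk!\sqrt\pi)^{-1/2}H_k(x)e^{-x^2/2}$, and in general $\varphi_\bk(x)=\prod_i\varphi_{k_i}(x_i)$. They form an orthonormal basis of $L_2$ and span a dense subspace of the Schwartz space. We use the classical relations (see \cite{Than})
\begin{equation}\label{eq:ladder}
\sqrt2\,x\varphi_k=\sqrt k\,\varphi_{k-1}+\sqrt{k+1}\,\varphi_{k+1},\qquad
\sqrt2\,\varphi_k'=\sqrt k\,\varphi_{k-1}-\sqrt{k+1}\,\varphi_{k+1},
\end{equation}
together with $\cF\varphi_k=(-\mathrm i)^k\varphi_k$, $x^2\varphi_k-\varphi_k''=(2k+1)\varphi_k$ and Cram\'er's bound $|\varphi_k|\le1$. Mehler's formula gives $\sum_k2^{-k}\varphi_k(x)^2=(3\pi/4)^{-1/2}e^{-x^2/3}$. Hence
\begin{equation}\label{eq:herm}
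|\varphi_\bk(x)|\le\min\big\{1,\ e^{|\bk|/2-|x|_\infty^2/6}\big\},\qquad
[\varphi_\bk]_m\le C_m(1+|\bk|)^m .
\end{equation}

Our hypotheses are the following.
\begin{description}
\item[(Ker)] The kernels $\bar b$ and $\bar\sigma$ are Lipschitz on $\R^{2d}$ with constant $L$, and $|\bar b(0,0)|+|\bar\sigma(0,0)|\le L$. The derivatives $\nabla_x\bar b$, $\nabla_x\bar\sigma$ and $\nabla_x^2\bar\sigma$ exist, are continuous and are bounded by $L$. We put $\iota=0$ if also $|\bar\sigma|\le L$, and $\iota=1$ otherwise.
\item[(AD$_\theta$)] For a given $\theta\in(0,1]$ and some $C_\circ,\gamma^\circ>0$,
\[
|\gamma_\bk(t)|\le C_\circ\exp(-\gamma^\circ|\bk|^\theta)\qquad\text{for all }\bk\in\mathbb N_0^d,\ t\in[0,T].
\]
\end{description}
Under (Ker), equation \eqref{eq:mv} has a unique solution \cite{Sznitman}. The upper bounds will require $\theta>\iota/2$. This holds automatically if $\theta=1$ or if $\bar\sigma$ is bounded.

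Constants $c,C>0$, and those implicit in $\lesssim$ and $O(\cdot)$, may change from line to line. Unless stated otherwise they depend only on $d,r,T,L,\theta,C_\circ,\gamma^\circ$ and the two filters fixed below. In particular they do not depend on $t$ or $K$.

\begin{remark}
Assumption (Ker-Reg) of \cite{BST} implies (Ker). Assumption (AD) of \cite{BST}, which is used there uniformly in time, is (AD$_1$) for the Hermite basis. We do not need the summability condition (AC) of \cite{BST}, nor square integrability of the kernels in $y$.
\end{remark}

\medskip\noindent\textbf{Analysis of projections.}
The first lemma is a form of the classical description of Gelfand--Shilov spaces by Hermite coefficients; see \cite{CCK,FGT} and the references there. We include a proof because we need uniform constants.

\begin{lemma}\label{lem:gs}
Let $\theta\in(0,1]$.
\begin{itemize}
\item[(a)] Under (Ker) and (AD$_\theta$), each $\mu_t$ has a density with $[\mu_t]_m\le C_m$ for all $m$, and
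\[
|\mu_t(x)|+|\cF\mu_t(x)|\lesssim e^{-c|x|^{2\theta}} .
\]
For each $x$ the map $t\mapsto\mu_t(x)$ is $C^1$, and \eqref{eq:fp} holds at every $(t,x)$.
\item[(b)] Suppose that $\int_{|x|\ge R}(|f|^2+|\cF f|^2)\,dx\le C'e^{-c'R^{2\theta}}$ for all $R\ge0$. Then $|\int f\varphi_\bk|\le Ce^{-c|\bk|^\theta}$, where $C,c$ depend only on $C',c',d,\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:herm}, the series $\sum\gamma_\bk(t)\varphi_\bk$ converges in each norm $[\cdot]_m$, uniformly in $t$. Its sum has the same Hermite coefficients as the measure $\mu_t$, so it is the density. Splitting the series at $|\bk|=|x|_\infty^2/6$ and using \eqref{eq:herm} gives
\[
|\mu_t(x)|\le e^{-|x|_\infty^2/12}\sum_\bk|\gamma_\bk(t)|+\sum_{|\bk|>|x|_\infty^2/6}|\gamma_\bk(t)|\lesssim e^{-c|x|^{2\theta}} .
\]
The coefficients of $\cF\mu_t$ have the same moduli, so it obeys the same bound.

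Each $\gamma_\bk$ is continuous, so $t\mapsto\mu_t$ is continuous in each $[\cdot]_m$. By (Ker), the right-hand side of \eqref{eq:fp} is then continuous in $(t,x)$. It\^o's formula gives the time-integrated form of \eqref{eq:fp} in the sense of distributions in $x$. Both sides are continuous, so it holds pointwise.

(b) For $z\in\mathbb C^d$ let $\Psi_z=e^{-|z|^2/2}\sum_\bk z^\bk\varphi_\bk/\sqrt{\bk!}$. The generating function of the Hermite polynomials gives
\[
|\Psi_z(x)|=\pi^{-d/4}e^{-|x-\sqrt2\,\mathrm{Re}\,z|^2/2},\qquad
|\cF\Psi_z(x)|=\pi^{-d/4}e^{-|x-\sqrt2\,\mathrm{Im}\,z|^2/2}.
\]
One of the two centres has length at least $|z|$. Split the integral $\int f\Psi_z$ at radius $|z|/2$, after applying Parseval's identity if it is the second centre. The Cauchy--Schwarz inequality yields $|\int f\Psi_z|\le Ce^{-c|z|^{2\theta}}$. Now apply Cauchy's estimate to the entire function $e^{|z|^2/2}\int f\Psi_z$ on the torus $|z_i|=\sqrt{k_i}$:
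\[
\Big|\int f\varphi_\bk\Big|\le Ce^{-c|\bk|^\theta}\prod_i\big(k_i!\,e^{k_i}k_i^{-k_i}\big)^{1/2}.
\]
By Stirling's formula the product is $O((1+|\bk|)^{d/4})$.
\end{proof}

The next proposition gives conditions on the data that imply (AD$_\theta$).

\begin{proposition}\label{prop:gevrey}
Let $\theta\in(0,1/2]$ and $\vartheta=1/(2\theta)$. Assume (Ker), and assume that $a_t(x)\ge\lambda_1 I$ for all $t,x$ and some $\lambda_1>0$. Suppose that $\mu_0(x)\le Ce^{-c|x|^{2\theta}}$ and that, for every $\nu$, with $n=|\nu|_1$,
\[
\sup_{x,y}\big(|\partial_x^\nu\bar b|+|\partial_x^\nu\bar\sigma|\big)+\|\partial^\nu\mu_0\|_2\le C^{n+1}(n!)^\vartheta .
\]
Then (AD$_\theta$) holds.
\end{proposition}

\begin{proof}
Write \eqref{eq:fp} as $\partial_t\mu=\mathrm{div}(\frac12a\nabla\mu+f\mu)$, where $f_i=\frac12\sum_j\partial_ja_{ij}-b_i$. By Leibniz's rule, $a$ and $f$ satisfy derivative bounds of the assumed form, uniformly in $t$. This is a linear uniformly parabolic equation with smooth bounded coefficients. By the standard theory \cite{Krylov}, it has a solution that is $C^1$ in time with values in every Sobolev space $H^n$. Duality with the backward equation identifies this solution with $\mu_t$.

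Fix a coordinate $i$ and $\eta>0$. For any function $v$ put $v^{(n)}=\eta^n(n!)^{-\vartheta}\partial_i^nv$. Then
\[
\partial_t\mu^{(n)}=\mathrm{div}\sum_{j=0}^n\binom nj^{1-\vartheta}\Big(\tfrac12a^{(j)}\nabla\mu^{(n-j)}+f^{(j)}\mu^{(n-j)}\Big).
\]
The binomial factors are at most $1$, since $\vartheta\ge1$. Choose $\eta$ so small that
\[
\sum_{j\ge1}\sup|a^{(j)}|\le\lambda_1/2,\qquad\sum_{j\ge0}\sup|f^{(j)}|\le C,\qquad\sum_{n\ge0}\|\mu_0^{(n)}\|_2^2\le C .
\]
Let $S=\sum_{n\le N}\|\mu^{(n)}\|_2^2$ and $S_1=\sum_{n\le N}\|\nabla\mu^{(n)}\|_2^2$. Integration by parts and Young's inequality for sequences give
\[
\frac{dS}{dt}\le-\lambda_1S_1+\frac{\lambda_1}2S_1+2C\sqrt{SS_1}\le C'S,
\]
with $C'$ independent of $N$. Thus $\|x_i^n\cF\mu_t\|_2\le C\eta^{-n}(n!)^\vartheta$ for all $n$. Taking $n=\lfloor cR^{1/\vartheta}\rfloor$ with $c$ small gives the tail bound for $\cF\mu_t$ required in Lemma~\ref{lem:gs}(b).

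By Sobolev embedding, $\mu_t$ is bounded uniformly in $t$. The coefficients of \eqref{eq:mv} are bounded, so the exponential martingale inequality gives $\Prob(|X_t|\ge R)\le Ce^{-cR^{2\theta}}$. These two facts give the tail bound for $\mu_t$, and Lemma~\ref{lem:gs}(b) applies.
\end{proof}

\begin{example}\label{ex:test}
The test equation of \cite{BSch,BST} has $d=1$, $\bar b(x,y)=e^{-(x-y)^2/2}$ and a constant $\bar\sigma>0$. With a Gaussian initial density it satisfies (AD$_{1/2}$), by Proposition~\ref{prop:gevrey}.
\end{example}

We now introduce the filter on the Hermite expansion. Fix a piecewise polynomial $C^2$ function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For $K\in\mathbb N$ put
\[
\chi_\bk=\prod_i\chi(k_i/K),\qquad\Phi_K(z,y)=\sum_{|\bk|\le K}\chi_\bk\varphi_\bk(z)\varphi_\bk(y).
\]
Kernels of this kind are known to be well localised \cite{PX}. The bound that we need has a short proof.

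\begin{lemma}\label{lem:filter}
We have $\int(1+|z-y|)\,|\Phi_K(z,y)|\,dz\lesssim1$, uniformly in $y$ and $K$.
\end{lemma}

\begin{proof}
Since $1+|z-y|\le\prod_i(1+|z_i-y_i|)$, we may assume $d=1$. For $f$ in the span of $\varphi_0,\dots,\varphi_{K+2}$ we have $f(y)^2\le\|f\|_2\|f'\|_2\lesssim\sqrt K\|f\|_2^2$, by \eqref{eq:ladder}. Therefore $\sum_{k\le K+2}\varphi_k(y)^2\lesssim\sqrt K$.

Put $\delta_k=\chi_{k+1}-2\chi_k+\chi_{k-1}$, with $\chi_{-1}=1$. By \eqref{eq:ladder}, $(z-y)^2\Phi_K(z,y)=\sum_{j,k}B_{jk}\varphi_j(z)\varphi_k(y)$, where the only nonzero entries are
\[
B_{kk}=-k\delta_k+\chi_k-\chi_{k+1},\qquad B_{k+1,k-1}=B_{k-1,k+1}=\tfrac12\sqrt{k(k+1)}\,\delta_k .
\]
They are $O(1/K)$ and vanish when an index exceeds $K+2$. Hence
\[
\big\|\big(1+K(\cdot-y)^2\big)\Phi_K(\cdot,y)\big\|_2\lesssim K^{1/4}.
\]
The function $u\mapsto(1+|u|)/(1+Ku^2)$ has $L_2$ norm $O(K^{-1/4})$. The Cauchy--Schwarz inequality finishes the proof.
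\end{proof}

\medskip\noindent\textbf{The collocation system.}
Let
\[
h=K^{-1/2},\qquad G=\{hn:\ n\in\mathbb Z^d,\ |n|_\infty\le K\},\qquad w(x)=\jb{x}^{d+3}.
\]
Thus $\jb{x}\lesssim\sqrt K$ on $G$, and $|x|>\sqrt K$ at all other points of the lattice $h\mathbb Z^d$. Functions on $G$ are extended by zero to the lattice. For lattice functions put
\[
(u,v)=h^d\sum_{x\in h\mathbb Z^d}u(x)v(x),\qquad\|u\|^2=(w,|u|^2).
\]
The Cauchy--Schwarz inequality gives $(\jb{\cdot},|u|)\lesssim\|u\|$.

For $u\in\mathbb C^G$ and $x\in\R^d$ define
\begin{equation}\label{eq:bu}
\gamma_\bk[u]=(u,\varphi_\bk),\qquad
(b[u],\sigma[u])(x)=\sum_{|\bk|\le K}\chi_\bk\,\gamma_\bk[u]\,(\alpha_\bk,\beta_\bk)(x).
\end{equation}
We measure pairs of coefficients by
\[
\cN(b,\sigma)=\sup_{x\in\R^d}\Big\{\frac{|b|}{\jb{x}}+|\nabla b|+\frac{|\sigma|}{\jb{x}^{\iota}}+|\nabla\sigma|+|\nabla^2\sigma|\Big\}.
\]
By (Ker), integrating the kernels against a function $f(y)$ gives a pair with $\cN\lesssim\int\jb{y}|f(y)|\,dy$. Apply this to $\mu_t$, to $\varphi_\bk$, and to $h^d\sum_{y\in G}\Phi_K(\cdot,y)u(y)$. By Lemma~\ref{lem:gs}, \eqref{eq:herm} and Lemma~\ref{lem:filter}, respectively,
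\begin{equation}\label{eq:N}
\cN(b_t,\sigma_t)\lesssim1,\qquad\cN(\alpha_\bk,\beta_\bk)\lesssim(1+|\bk|)^{d+2},\qquad\cN(b[u],\sigma[u])\lesssim\|u\| .
\end{equation}
The purpose of $\chi$ is to make the last bound uniform in $K$.

For the other filter, fix an odd, $2\pi$-periodic, piecewise polynomial function $s\in C^{d+7}(\R)$ with $s(\xi)=\xi$ for $|\xi|\le\pi/2$. Write $\mathrm i\,s(\xi)=\sum_{l\in\mathbb Z}\kappa_le^{\mathrm il\xi}$. The numbers $\kappa_l$ are real, and
\begin{equation}\label{eq:kappa}
\kappa_{-l}=-\kappa_l,\qquad\sum_l|l|^{d+5}|\kappa_l|<\infty .
\end{equation}
With $e_i$ the $i$th unit vector, define on the whole lattice
\[
D_iu(x)=h^{-1}\sum_l\kappa_l\,u(x+lhe_i).
\]
This is the Fourier multiplier with symbol $\mathrm i\,s(h\xi_i)/h$. A shift by $z$ has norm $O(\jb{z}^{(d+3)/2})$ with respect to $\|\cdot\|$. Hence \eqref{eq:kappa} gives
\begin{equation}\label{eq:Dnorm}
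\|D_iu\|\lesssim\sqrt K\,\|u\| .
\end{equation}

To a pair $(b,\sigma)$ we attach
\[
a=\sigma\sigma^T,\qquad g_i=\sum_j\partial_ja_{ij}-b_i\quad(1\le i\le d),\qquad g_0=\frac12\sum_{i,j}\partial_i\partial_ja_{ij}-\sum_i\partial_ib_i,
\]
and the operator
\[
\cL(b,\sigma)=\frac12\sum_{i,j=1}^da_{ij}\partial_i\partial_j+\sum_{i=1}^dg_i\partial_i+g_0 .
\]
Equation \eqref{eq:fp} reads $\partial_t\mu_t=\cL(b_t,\sigma_t)\mu_t$. The discrete operator keeps the exact coefficients:
\[
\cL_h(b,\sigma)u=\mathbf 1_G\Big(\frac12\sum_{i,j=1}^da_{ij}D_iD_ju+\sum_{i=1}^dg_iD_iu+g_0u\Big).
\]
Let $\mu_t^G=\mathbf 1_G\,\mu_t$. The collocation system is
\begin{equation}\label{eq:ode}
\dot u=F(u):=\cL_h(b[u],\sigma[u])\,u,\qquad u(0)=\mu_0^G .
\end{equation}
Its right-hand side is a polynomial of degree three in $u$.

We record two consequences of the product rule. If $\cN(b,\sigma)\lesssim1$, then for $1\le i\le d$,
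\begin{equation}\label{eq:growth}
|a|\lesssim\jb{x}^{2\iota},\qquad|g_i|\lesssim\jb{x},\qquad|\nabla a|+|\nabla^2a|+|\nabla g_i|+|g_0|\lesssim\jb{x}^\iota .
\end{equation}
If also $\cN(b',\sigma')\lesssim1$, then the coefficients attached to the two pairs satisfy
\begin{equation}\label{eq:lip}
|a-a'|+\sum_{i=0}^d|g_i-g_i'|\lesssim\jb{x}^2\,\cN(b-b',\sigma-\sigma').
\end{equation}

\subsection{Stability and consistency}

We first bound the growth caused by the linear operator $\cL_h$.

\begin{lemma}\label{lem:energy}
Let $(b,\sigma)$ be real, with $b\in C^1$, $\sigma\in C^2$ and $\cN(b,\sigma)\lesssim1$. Then
\[
\big(wv,\cL_h(b,\sigma)v\big)\le CK^{\iota/2}\|v\|^2\qquad\text{for all }v\in\R^G .
\]
\end{lemma}

\begin{proof}
We have $|\nabla^jw|\lesssim w\jb{x}^{-j}$ for $j=1,2$. So \eqref{eq:growth} gives
\begin{equation}\label{eq:wa}
|\nabla^2(wa)|+|\nabla(wg_i)|\lesssim w\jb{x}^\iota\quad\text{on }\R^d,\qquad1\le i\le d.
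\end{equation}

\emph{Second-order terms.} Fix $i,j$, and put $A=wa_{ij}$, $z=lhe_i$ and $z'=l'he_j$. For a function $H=H(x,z,z')$ let
\[
\Sigma[H]=h^{d-2}\sum_{l,l'}\kappa_l\kappa_{l'}\sum_xH\,v(x)\,v(x+z+z').
\]
All sums below converge absolutely. This follows from \eqref{eq:kappa}, because $v$ has finite support and $|A|\lesssim\jb{x}^{d+5}$.

By definition, $(Av,D_iD_jv)=\Sigma[A(x)]$. Reversing the signs of both $l$ and $l'$ and shifting $x$ shows that this also equals $\Sigma[A(x+z+z')]$. Reversing only one sign and shifting $x$ gives
\[
(AD_iv,D_jv)=-\Sigma[A(x+z)]=-\Sigma[A(x+z')].
\]
Therefore
\begin{equation}\label{eq:double}
(Av,D_iD_jv)=-(AD_iv,D_jv)+\tfrac12\Sigma\big[A(x)-A(x+z)-A(x+z')+A(x+z+z')\big].
\end{equation}
Summed over $i,j$, the first term on the right is nonpositive, because $a$ is positive semidefinite on the whole lattice.

In the second term only $x\in G$ and $l,l'\ne0$ contribute. Every point of the parallelogram with vertices $x$, $x+z$, $x+z'$, $x+z+z'$ lies within distance $|l|+|l'|\le2|ll'|$ of both $x$ and $x+z+z'$. By \eqref{eq:wa}, the second difference of $A$ is therefore bounded in modulus by
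\[
Ch^2|ll'|\cdot|ll'|^{d+4}K^{\iota/2}\sqrt{w(x)\,w(x+z+z')} .
\]
The Cauchy--Schwarz inequality in $x$ and \eqref{eq:kappa} bound the second term of \eqref{eq:double} by $CK^{\iota/2}\|v\|^2$.

\emph{Lower-order terms.} The same change of sign gives
\[
(wg_iv,D_iv)=\tfrac12h^{d-1}\sum_l\kappa_l\sum_x\big[(wg_i)(x)-(wg_i)(x+z)\big]v(x)\,v(x+z).
\]
For $x\in G$ the bracket is bounded by $Ch|l|^{d+5}K^{\iota/2}\sqrt{w(x)w(x+z)}$, and we conclude as before. Finally, $|g_0|\lesssim K^{\iota/2}$ on $G$.
\end{proof}

Next we show that the true density almost solves \eqref{eq:ode}.

\begin{lemma}\label{lem:cons}
Assume (Ker) and (AD$_\theta$). Then, for $|\bk|\le K$ and $|\nu|_1\le2$,
\begin{gather}
|\gamma_\bk[\mu_t^G]-\gamma_\bk(t)|\lesssim e^{-cK^\theta},\label{eq:quad}\\
\big\|\mathbf 1_G\jb{\cdot}^2D^\nu\mu_t^G\big\|\lesssim1,\label{eq:Dmu}\\
\|\partial_t\mu_t^G-F(\mu_t^G)\|\lesssim e^{-cK^\theta}.\label{eq:res}
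\end{gather}
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:gs}(a) throughout, and absorb powers of $K$ by decreasing $c$.

Extending the sum that defines $\gamma_\bk[\mu_t^G]$ to the whole lattice changes it by $O(e^{-cK^\theta})$. By Poisson summation,
\[
(\mu_t,\varphi_\bk)-\gamma_\bk(t)=\sum_{n\in\mathbb Z^d\setminus\{0\}}\int\cF\varphi_\bk(2\pi\sqrt K\,n-\xi)\,\cF\mu_t(\xi)\,d\xi .
\]
Split each integral at $|\xi|_\infty=\pi\sqrt K|n|_\infty$. The outer part is $O(e^{-c(K|n|^2)^\theta})$. By \eqref{eq:herm}, the inner part is $O(e^{K/2-\pi^2K|n|_\infty^2/6})$. Summing over $n$ proves \eqref{eq:quad}.

Since $\chi_\bk=1$ for $|\bk|\le K/2$, the bounds \eqref{eq:N}, \eqref{eq:quad} and (AD$_\theta$) give
\begin{equation}\label{eq:coef}
\cN\big(b[\mu_t^G]-b_t,\ \sigma[\mu_t^G]-\sigma_t\big)\lesssim\sum_\bk(1+|\bk|)^{d+2}\big|\chi_\bk\gamma_\bk[\mu_t^G]-\gamma_\bk(t)\big|\lesssim e^{-cK^\theta}.
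\end{equation}

The symbols of $D^\nu$ and $\partial^\nu$ agree for $|\xi|_\infty\le\pi\sqrt K/2$, and both are $O(\jb{\xi}^2)$. Hence, on the lattice,
\begin{equation}\label{eq:deriv}
|D^\nu\mu_t^G-\partial^\nu\mu_t|\lesssim K\sup_{|x|>\sqrt K}\mu_t(x)+\int_{|\xi|_\infty>\pi\sqrt K/2}\jb{\xi}^2|\cF\mu_t(\xi)|\,d\xi\lesssim e^{-cK^\theta}.
\end{equation}
Together with $[\mu_t]_m\le C_m$, this proves \eqref{eq:Dmu}.

Finally, $\partial_t\mu_t=\cL(b_t,\sigma_t)\mu_t$ at every point of $G$. Replace the derivatives of $\mu_t$ using \eqref{eq:deriv} and \eqref{eq:growth}. Then replace the coefficients using \eqref{eq:lip}, \eqref{eq:coef} and \eqref{eq:Dmu}. This proves \eqref{eq:res}.
\end{proof}

By \eqref{eq:Dmu} we may fix a constant $R_0$ with $\|\mu_t^G\|\le R_0$ for all $t$ and $K$. The two lemmas combine into a one-sided estimate for the nonlinear system.

\begin{proposition}\label{prop:stab}
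Assume (Ker) and (AD$_\theta$). There are $\lambda=CK^{\iota/2}$ and $\delta=Ce^{-cK^\theta}$ with the following property. If $t\in[0,T]$, $u\in\R^G$, $\|u\|\le R_0+2$ and $v=u-\mu_t^G$, then
\[
\big(wv,\ F(u)-\partial_t\mu_t^G\big)\le\lambda\|v\|^2+\delta\|v\| .
\]
\end{proposition}

\begin{proof}
Write
\[
F(u)-F(\mu_t^G)=\cL_h(b[u],\sigma[u])\,v+\Big(\cL_h(b[u],\sigma[u])-\cL_h(b[\mu_t^G],\sigma[\mu_t^G])\Big)\mu_t^G .
\]
By \eqref{eq:N}, Lemma~\ref{lem:energy} applies to the first term. No sign condition on $u$ is needed, since $\sigma[u]\sigma[u]^T$ is positive semidefinite for every real $u$. The map \eqref{eq:bu} is linear. So by \eqref{eq:lip}, \eqref{eq:Dmu} and \eqref{eq:N}, the norm of the second term is at most $C\cN(b[v],\sigma[v])\lesssim\|v\|$. It remains to add \eqref{eq:res}.
\end{proof}

\section{Main result for the collocation algorithm}\label{sec:main}

Fix integers $J,p\ge1$, and let $\tau=T/J$ and $t_j=j\tau$. Put $U(0)=\mu_0^G$. On $[t_j,t_{j+1}]$, let $U$ be the Taylor polynomial of degree $p$ at $t_j$ of the solution of $\dot u=F(u)$ with $u(t_j)=U(t_j)$. The density estimator is
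\begin{equation}\label{eq:est}
\widehat\mu_t=\sum_{|\bk|\le K}\widehat\gamma_\bk(t)\varphi_\bk,\qquad\widehat\gamma_\bk(t)=\gamma_\bk[U(t)].
\end{equation}

We count cost in the real-number model. Each of the following costs one unit:
\begin{itemize}
\item an arithmetic operation, a comparison, an integer part or an elementary function;
\item a uniform random number;
\item a point value of $\mu_0$ or of a payoff;
\item a \emph{kernel query}, which for a chosen pair $(\bk,x)$ returns $\alpha_\bk(x)$, $\beta_\bk(x)$, $\nabla\alpha_\bk(x)$, $\nabla\beta_\bk(x)$ and $\nabla^2\beta_\bk(x)$.
\end{itemize}

\begin{theorem}\label{thm:main}
Assume (Ker) and (AD$_\theta$) with $\theta>\iota/2$. There are constants $K_0,C_1,c>0$ such that, for
\[
K\ge K_0,\qquad J=\lceil2C_1TK^{1+\iota}\rceil,\qquad p=\lceil K^\theta\rceil,
\]
and every $m\in\mathbb N_0$,
\[
\sup_{0\le t\le T}[\widehat\mu_t-\mu_t]_m\le C_m\,e^{-cK^\theta}.
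\]
The piecewise polynomials $\widehat\gamma_\bk$, $|\bk|\le K$, can be computed with $O(K^{2d})$ kernel queries and $O(K^d)$ values of $\mu_0$, at total cost $O(K^{2d+1+\iota+\theta})$.
\end{theorem}

\begin{proof}
\emph{Local error.} By \eqref{eq:N}, \eqref{eq:Dnorm} and \eqref{eq:growth}, there is $C_1$ such that
\begin{equation}\label{eq:Fbound}
\|F(u)\|\le C_1K^{1+\iota}\qquad\text{for all }u\in\mathbb C^G\text{ with }\|u\|\le R_0+2 .
\end{equation}
Let $t_*=1/(C_1K^{1+\iota})$ and $\|u_0\|\le R_0+1$. For complex times $|t|\le t_*$, the Picard iterates for $\dot u=F(u)$, $u(0)=u_0$, stay in the ball $\|u-u_0\|\le1$. Since $F$ is Lipschitz on this ball, they converge uniformly. So the solution is holomorphic for $|t|<t_*$ and stays in the ball. By Cauchy's estimate its $n$th Taylor coefficient, $n\ge1$, has norm at most $t_*^{-n}$. As $\tau\le t_*/2$, the Taylor polynomial of degree $p$ is within $2^{-p}$ of the solution on $[0,\tau]$.

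\emph{Global error.} Put $E(t)=\|U(t)-\mu_t^G\|$, so that $E(0)=0$. Suppose that $E(t_j)\le1$. The exact solution started from $U(t_j)$ is real and has norm at most $R_0+2$ on $[t_j,t_{j+1}]$. Proposition~\ref{prop:stab}, Gronwall's lemma and the local error bound give
\[
E(t)\le e^{\lambda\tau}\big(E(t_j)+\tau\delta\big)+2^{-p},\qquad t\in[t_j,t_{j+1}].
\]
By induction on $j$, we obtain $\sup_tE(t)\le e^{\lambda T}(T\delta+J2^{-p})$, provided that this bound is at most $1$. Since $\lambda=CK^{\iota/2}$ and $\theta>\iota/2$, the bound is $O(e^{-cK^\theta})$. So the proviso holds for $K\ge K_0$.

We have $|\gamma_\bk[u]|\lesssim\|u\|$. Thus \eqref{eq:quad} gives $|\widehat\gamma_\bk(t)-\gamma_\bk(t)|\lesssim e^{-cK^\theta}$ for $|\bk|\le K$. The error bound now follows from \eqref{eq:herm} and (AD$_\theta$).

\emph{Cost.} We make one kernel query for each pair with $|\bk|\le K$ and $x\in G$, and tabulate $\varphi_\bk(x)$ using \eqref{eq:ladder}. The entries of $\mathbf 1_GD_i\mathbf 1_G$ and $\mathbf 1_GD_iD_j\mathbf 1_G$ are given by Fourier coefficients of $s$ and $s^2$. These have closed forms, as $s$ is piecewise polynomial. So the preparation costs $O(K^{2d})$.

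In each step the Taylor coefficients satisfy
\begin{equation}\label{eq:rec}
u_0=U(t_j),\qquad(n+1)\,u_{n+1}=\text{the coefficient of $t^n$ in }F\Big(\sum_{l\le n}u_lt^l\Big).
\end{equation}
The value $F(u)(x)$ is a fixed cubic polynomial in a bounded number of linear forms in $u$. These forms are $D^\nu u(x)$ and the values at $x$ of $b[u]$, $\sigma[u]$ and their derivatives. Applying them to a new coefficient $u_n$, for all $x\in G$, costs $O(K^{2d})$. Updating the Cauchy products then costs $O(pK^d)$, which is $O(K^{2d})$ because $p\le K$. The total is $O(JpK^{2d})$.
\end{proof}

\begin{remark}[Derivatives of the projected kernels]\label{rem:diff}
Theorem~\ref{thm:main} remains true if every tabulated value of $\mu_0$, $\alpha_\bk$, $\beta_\bk$ and the derivatives carries an error of at most $e^{-K^\theta}$. Such errors change $U(0)$, and the polynomial $F$ on the ball in \eqref{eq:Fbound}, by $O(K^Ce^{-K^\theta})$. This is absorbed in $E(0)$, $\delta$ and $C_1$. The derivatives may therefore be replaced by difference quotients, so that only values of $\alpha_\bk$ and $\beta_\bk$ are used, as in \cite{BST}. The number of evaluations grows by a constant factor. The admissible increment depends on the modulus of continuity of the derivatives. If $\nabla_x\bar b$ and $\nabla_x^2\bar\sigma$ are H\"older continuous in $x$, uniformly in $y$, an increment $e^{-CK^\theta}$ suffices.
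\end{remark}

\begin{remark}[The initial law]
Particle methods only sample from $\mu_0$, whereas we evaluate its density. Some access beyond sampling is necessary. Take $\bar b=\bar\sigma=0$ and let $\mu_0$ be a standard Gaussian shifted by an unknown vector of length at most $1$. Estimating the density to accuracy $\eps$ then requires of order $\eps^{-2}$ samples.
\end{remark}

\subsection{Algorithm}

\noindent\textbf{Input:} the density $\mu_0$, the functions $\alpha_\bk,\beta_\bk$ and an accuracy $\eps$.\\
\textbf{Output:} the coefficients of the estimator \eqref{eq:est} on $[0,T]$.
\begin{enumerate}
\item Take $K=\lceil C|\log\eps|^{1/\theta}\rceil$ with $C$ large enough, and take $J,p$ as in Theorem~\ref{thm:main}.
\item Tabulate $\mu_0$, the functions $\varphi_\bk$ and the kernel queries on $G$, for $|\bk|\le K$. Set $U(0)=\mu_0^G$.
\item For $j=0,\dots,J-1$, compute $u_0,\dots,u_p$ from \eqref{eq:rec}, and set $U(t_{j+1})=\sum_nu_n\tau^n$. Store the polynomials $\widehat\gamma_\bk(t)=\sum_n\gamma_\bk[u_n](t-t_j)^n$ for $t\in[t_j,t_{j+1}]$.
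\item Return $(\widehat\gamma_\bk)_{|\bk|\le K}$.
\end{enumerate}

\section{Complexity}

\textbf{Density estimation.}
We begin with the density, since the estimator for expectations is built from it.

\begin{theorem}\label{thm:density}
Assume (Ker) and (AD$_\theta$) with $\theta>\iota/2$, and fix $m\in\mathbb N_0$. For every $\eps<e^{-1}$, the deterministic algorithm above achieves
\[
\sup_{0\le t\le T}\Big(\|\widehat\mu_t-\mu_t\|_2+[\widehat\mu_t-\mu_t]_m\Big)\le\eps
\]
with $O(|\log\eps|^{2d/\theta})$ kernel queries and total cost $O(|\log\eps|^{1+(2d+1+\iota)/\theta})$. The constants may depend on $m$.

In particular, under (Ker) and (AD$_1$) it makes $O(|\log\eps|^{2d})$ kernel queries and costs $O(|\log\eps|^{2d+3})$. If moreover $\bar\sigma$ is bounded, it costs $O(|\log\eps|^{2d+2})$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} with the index $\max\{m,d+1\}$ and $K=\lceil C|\log\eps|^{1/\theta}\rceil$.
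\end{proof}

For the equation of Example~\ref{ex:test} this gives the cost $O(|\log\eps|^7)$, with no unverified hypothesis on the solution.

\medskip\noindent\textbf{Approximation of expectations.}
Let $P$ be measurable with $|P(x)|\le\jb{x}$. If the projections $\int P\varphi_\bk$ are available, as those of the kernels are, then $\sum_\bk\widehat\gamma_\bk(t)\int P\varphi_\bk$ has error $O([\widehat\mu_t-\mu_t]_{d+2})$. The cost is then that of Theorem~\ref{thm:density}. If only point values of $P$ are available, they dominate the cost. Let $\mathcal P$ be the set of $P\in C^2(\R^d)$ for which $|P(0)|$, $|\nabla P|$ and $|\nabla^2P|$ are at most $1$.

\begin{theorem}\label{thm:exp}
Assume (Ker) and (AD$_\theta$) with $\theta>\iota/2$. For every $\eps<e^{-1}$ there is a randomised algorithm of cost $O(\eps^{-2d/(d+4)})$ that, for every $P\in\mathcal P$, returns a piecewise polynomial $t\mapsto\cM_t(P)$ with
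\[
\sup_{0\le t\le T}\E\Big[\big(\cM_t(P)-\E[P(X_t)]\big)^2\Big]\le\eps^2 .
\]
The order is optimal. Even for $\bar b=\bar\sigma=0$ and a standard Gaussian $\mu_0$, any randomised algorithm with this accuracy on $\mathcal P$ uses, for small $\eps$ and some $P\in\mathcal P$, at least $c\,\eps^{-2d/(d+4)}$ values of $P$ on average.
\end{theorem}

\begin{proof}
We use Haber's stratified antithetic rule \cite{Haber}. Let $n\ge3$, $R=\lceil(\log n)^{1/\theta}\rceil$ and $B=[-R,R)^d$. Divide each unit cube $B_j=j+[0,1)^d\subset B$, $j\in\mathbb Z^d$, into $n_j^d$ equal cubic cells, where $n_j=\lceil n\jb{j}^{-2}\rceil$. There are $O(n^d+R^d)=O(n^d)$ cells. In each cell $V$ draw an independent uniform point $\xi_V$, and let $\xi_V'$ be its reflection in the centre of $V$. Put
\[
\cQ f=\sum_V|V|\,\frac{f(\xi_V)+f(\xi_V')}2 .
\]
Then $\E\cQ f=\int_Bf$. For $V\subset B_j$, the average of the two values differs from the value at the centre by $O(n_j^{-2}\sup_{B_j}|\nabla^2f|)$. Lemma~\ref{lem:gs}(a) therefore gives
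\[
\mathrm{Var}\,\cQ(P\mu_t)\lesssim\sum_jn_j^{-d-4}\sup_{B_j}|\nabla^2(P\mu_t)|^2\lesssim n^{-d-4},\qquad
\int_{\R^d\setminus B}|P|\mu_t\lesssim e^{-c(\log n)^2}.
\]
So $\cQ(P\mu_t)$ estimates $\E[P(X_t)]$ with mean square error $O(n^{-d-4})$.

Evaluating every $\varphi_\bk$ at every node would cost an extra logarithmic factor. To avoid it, let $I$ be piecewise tensor-product Lagrange interpolation of degree $d+4$ on the cubic mesh of width $1/\lceil\sqrt n\,\rceil$ in $B$. Compute $\widehat\mu$ to uniform accuracy $n^{-(d+5)/2}$ by Theorem~\ref{thm:density}. The operator $I$ is bounded in the supremum norm, and $[\mu_t]_{d+5}\lesssim1$. Hence $|I\widehat\mu_t-\mu_t|\lesssim n^{-(d+5)/2}$ on $B$. Define
\[
\cM_t(P)=\cQ(P\,I\widehat\mu_t)=\sum_{|\bk|\le K}\widehat\gamma_\bk(t)\,\cQ(P\,I\varphi_\bk).
\]
This differs from $\cQ(P\mu_t)$ by $O(R^{d+1}n^{-(d+5)/2})=O(n^{-(d+4)/2})$. The choice $n=\lceil C\eps^{-2/(d+4)}\rceil$ thus gives the required accuracy.

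Write $If=\sum_zf(z)\psi_z$ in the Lagrange basis, which has $O(R^dn^{d/2})$ elements. At each node of $\cQ$ only a bounded number of the $\psi_z$ are nonzero. So all the numbers $\cQ(P\psi_z)$ are found in $O(n^d)$ operations. The sums $\cQ(P\,I\varphi_\bk)=\sum_z\varphi_\bk(z)\cQ(P\psi_z)$, and all remaining work, cost $n^{d/2}$ times a power of $\log n$. The total is $O(n^d)$.

For the lower bound we use Bakhvalov's theorem \cite{Bakh}; see also \cite[Section~2.2]{Novak}. Consider the functions $f$ with support in $[0,1]^d$ and $C^2$ norm at most $1$. Any randomised method that uses at most $N\ge1$ function values on average has root mean square error at least $cN^{-1/2-2/d}$ for the integral of some such $f$. In our example $\mu_t=\mu_0$. For a small constant $c'>0$, the payoff $P=c'f/\mu_0$ lies in $\mathcal P$ and satisfies $\E[P(X_t)]=c'\int f$. The claim follows.
\end{proof}

\section{Optimality of the number of kernel queries}

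The estimator \eqref{eq:est} has $O(K^d)$ coefficients at each time, but the algorithm makes $O(K^{2d})$ kernel queries. We now show that this many are necessary. The hard equations below have a Gaussian initial law, bounded kernels with three bounded derivatives, and only finitely many nonzero $\alpha_\bk,\beta_\bk$. They therefore satisfy all the assumptions of \cite{BST} as well.

\begin{theorem}\label{thm:lower}
For all $d,r\ge1$ and $T>0$ there are constants $L,C_\circ,\gamma^\circ,c,\eps_0>0$ and a Gaussian density $\mu_0$ with the following property. Let $\mathcal C$ be the class of equations \eqref{eq:mv} with initial density $\mu_0$ that satisfy (Ker), with $\iota=0$, and (AD$_1$), with these constants. Let $\eps<\eps_0$. Suppose that a measurable, possibly adaptive and randomised algorithm accesses the kernels only through kernel queries, and returns $\widetilde\mu$ with
\[
\E\|\widetilde\mu-\mu_T\|_2^2\le\eps^2
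\]
for every equation in $\mathcal C$. Then, for some equation in $\mathcal C$, its expected number of kernel queries is at least $c|\log\eps|^{2d}$.
\end{theorem}

We construct explicit solutions that depend on a parameter $q$ from a space of dimension about $|\log\eps|^d$. The dependence on $q$ can be placed in any one of about $|\log\eps|^d$ projected coefficients without changing the solution. Random terms that sum to zero conceal which one was used, as in additive secret sharing. The last step is an average-case argument of the kind used in \cite{Bakh,Heinrich}.

\begin{proof}
Let $M\ge4$ be a multiple of $4$. Put $V_M=\mathrm{span}\{\varphi_\bk:|\bk|\le M\}$ and $\eta=e^{-2AM}$. The constant $A$ is taken large enough at finitely many places. The constants $C$ do not depend on $M$ or $A$.

\medskip\noindent\emph{Step 1: a family of explicit diffusions.}
Let $\mathsf n_v$ be the centred Gaussian density on $\R$ with variance $v$. Put
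\[
\rho(x)=\prod_{i=1}^d\mathsf n_3(x_i),\qquad\mu_0(x)=\mathsf n_7(x_1)\prod_{i=2}^d\mathsf n_3(x_i).
\]
Then $\mu_0/\rho=\sqrt{3/7}\,e^{\lambda_0x_1^2}$ with $\lambda_0=2/21$. Since $\partial_v\mathsf n_v=-(x\,\mathsf n_v)'/(2v)$,
\[
\rho-\mu_0=\partial_1\big(x_1\,\omega(x_1)\,\mu_0\big),\qquad\text{where }\ \omega(x)=\int_3^7\frac{\mathsf n_v(x)}{2v\,\mathsf n_7(x)}\,dv .
\]
The substitution $u=1/(2v)-1/14$ writes $\omega(x)$ as the integral of $e^{-ux^2}$ over $u\in[0,\lambda_0]$, against a weight that is bounded above and away from zero. Hence $\omega\ge c\jb{x}^{-2}$ and $|\omega^{(j)}|\le C_j\jb{x}^{-2-j}$ for all $j\ge0$.

Let $q\in V_M$ with $\|q\|_2\le\eta$. By \eqref{eq:herm},
\begin{equation}\label{eq:qsmall}
[q]_m\le e^{C_mM}\eta,\qquad|q|+|\nabla q|+|\cF q|\le e^{CM}\eta\,e^{-|x|_\infty^2/6}.
\end{equation}
Define
\begin{gather*}
\Delta_q=\partial_1(x_1^3\rho q),\qquad\psi=3q+x_1\partial_1q-\tfrac13x_1^2q,\qquad\zeta=\frac{2\psi+x_1\partial_1\psi}{1+x_1^2\psi},\\
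\rho^q=\rho+\Delta_q=\rho\,(1+x_1^2\psi).
\end{gather*}
For $A$ large, $\rho^q$ is a positive probability density, and
\[
\partial_1\log\rho^q=x_1\big(\zeta-\tfrac13\big),\qquad\partial_1\log(\mu_0/\rho^q)=x_1(2\lambda_0-\zeta).
\]
Define the scalar functions
\[
a^q=\frac{\omega}{\lambda_0}\cdot\frac{1+x_1^2q\rho/(\omega\mu_0)}{1-\zeta/(2\lambda_0)},\qquad
\sigma^q=\sqrt{a^q},\qquad
b^q=\tfrac12\partial_1a^q+\tfrac12a^qx_1\big(\zeta-\tfrac13\big).
\]
The functions $b^0$, $\sigma^0$ (the case $q=0$) and $\rho/(\omega\mu_0)$ are bounded together with all their derivatives. So for any fixed $m$ and large $A$, the chain rule and \eqref{eq:qsmall} show that $a^q>0$ and that
\begin{equation}\label{eq:S}
S_q:=(b^q-b^0,\ \sigma^q-\sigma^0)\qquad\text{satisfies}\qquad[S_q]_m\le e^{C_mM}\eta .
\end{equation}
The values at $x$ of $S_q$ and its first two derivatives depend on $q$ only through the $N_d:=\binom{d+5}5$ linear functionals $\partial^\nu q(x)$, $|\nu|_1\le5$.

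Consider the diffusion whose first coordinate has drift $b^q$ and diffusion coefficient $\sigma^q$, and whose other coordinates are constant. Its forward operator is
\[
\cL^qf=\tfrac12\partial_1^2(a^qf)-\partial_1(b^qf)=\tfrac12\partial_1\big(a^q\rho^q\,\partial_1(f/\rho^q)\big).
\]
Thus $\cL^q\rho^q=0$, and
\[
\cL^q\mu_0=\tfrac12\partial_1\big(a^q\mu_0x_1(2\lambda_0-\zeta)\big)=\partial_1\big(x_1\omega\mu_0+x_1^3\rho q\big)=\rho^q-\mu_0 .
\]
The coefficients are smooth with bounded derivatives, so the forward equation has a unique solution, by duality with the backward equation. Hence the diffusion started from $\mu_0$ has the marginals
\begin{equation}\label{eq:muq}
\mu_t^q=e^{-t}\mu_0+(1-e^{-t})(\rho+\Delta_q).
\end{equation}

By \eqref{eq:qsmall}, both $\Delta_q$ and $\cF\Delta_q=(2\pi)^{-d/2}\,\mathrm i\,x_1\,\big(\cF(x_1^3\rho)*\cF q\big)$ are bounded by $Ce^{-c|x|^2}$ when $A$ is large. By Lemma~\ref{lem:gs}(b), $\mu^q$ satisfies (AD$_1$) with constants independent of $M$ and $q$.

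We also need the following bound for the linear map $q\mapsto\Delta_q$:
\begin{equation}\label{eq:inverse}
\|\Delta_q\|_2\ge e^{-CM}\|q\|_2\qquad\text{for all }q\in V_M .
\end{equation}
To prove it, let $\|q\|_2=1$ and $f=x_1^3\rho q$. H\"older's inequality gives
\[
1=\Big(\int q^2\Big)^{d+8}\le\|f\|_2^2\,\Big(\int q^2\,|x_1^3\rho|^{-2/(d+7)}\Big)^{d+7}.
\]
The last integral is at most $e^{CM}$, because $q^2\le e^{CM}e^{-|x|^2/(3d)}$. So $\|f\|_2^2\ge e^{-CM}$. On the other hand,
\[
\|f\|_2^2=-2\int x_1f\,\partial_1f\le2\|x_1f\|_2\,\|\Delta_q\|_2\le C\|\Delta_q\|_2 .
\]
This proves \eqref{eq:inverse}.

\medskip\noindent\emph{Step 2: many kernels with the same solution.}
The generating function of the Hermite polynomials gives
\[
\int\varphi_{2j}\,\mathsf n_v=\pi^{-1/4}(1+v)^{-1/2}\Big(\frac{v-1}{v+1}\Big)^j\frac{\sqrt{(2j)!}}{2^jj!}.
\]
So if all entries of $\bk$ are even, then
\[
\rho_\bk:=\int\varphi_\bk\rho\ge c\,2^{-d|\bk|},\qquad\int\varphi_\bk\mu_0=r_\bk\rho_\bk,\quad\text{where } r_\bk=2^{-1/2}(3/2)^{k_1/2}.
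\]
Let $\cK=\{\bk\in4\mathbb N_0^d:|\bk|\le M\}$. For $\bk\in\cK$ put $\bk'=\bk+2e_1$ and
\[
\ell_\bk=\Big(3-\frac2{r_\bk}\Big)\frac{\varphi_\bk}{\rho_\bk}-\Big(2-\frac2{r_\bk}\Big)\frac{\varphi_{\bk'}}{\rho_{\bk'}} .
\]
Since $r_{\bk'}=\frac32r_\bk$, we have $\int\ell_\bk\rho=\int\ell_\bk\mu_0=1$. Also $[\ell_\bk]_3\le e^{CM}$, and the pairs $\{\bk,\bk'\}$ are disjoint. Let
\[
Q=\Big\{q\in V_M:\ \int\ell_\bk\Delta_q=0\ \text{ for all }\bk\in\cK\Big\}.
\]
Its dimension $N$ satisfies $N\ge(M+1)^d-(M/4+1)^d\ge M^d/2$. For $q\in Q$ with $\|q\|_2\le\eta$, formula \eqref{eq:muq} gives $\int\ell_\bk\mu_t^q=1$ for all $t$ and all $\bk\in\cK$.

Take such a $q$, and take $\R^2$-valued functions $Z_\bk\in C^3$, $\bk\in\cK$, with
\begin{equation}\label{eq:Z}
\sum_{\bk\in\cK}Z_\bk=S_q,\qquad[Z_\bk]_3\le e^{(C-A)M}.
\end{equation}
Define kernels by
\begin{equation}\label{eq:hard}
(\bar b_1,\bar\sigma_{11})(x,y)=(b^0,\sigma^0)(x)\,\ell_{\mathbf 0}(y)+\sum_{\bk\in\cK}Z_\bk(x)\,\ell_\bk(y),
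\end{equation}
with all other entries zero. For $A$ large, these kernels and their derivatives up to order three are bounded independently of $M$. Integrating \eqref{eq:hard} against $\mu_t^q$ gives $(b^q,\sigma^q)$. So the diffusion of Step~1 solves \eqref{eq:mv} with these kernels. The equation thus belongs to $\mathcal C$, for constants independent of $M$, and its marginals are $\mu_t^q$.

A kernel query with index $\bk$ or $\bk'$, where $\bk\in\cK$, depends only on the value and first two derivatives of $Z_\bk$ at the queried point. All other kernel queries return zero.

\medskip\noindent\emph{Step 3: concealing the informative coefficient.}
Let $q$ be uniform on the ball of radius $\eta$ in $Q$. Independently of $q$, define
\[
Y_\bk=e^{-AM}\sum_{\bn\in\mathbb N_0^d}(1+|\bn|)^{-d-4}\,\xi_{\bk,\bn}\,\varphi_\bn\quad(\bk\in\cK\setminus\{\mathbf 0\}),\qquad Y_{\mathbf 0}=-\sum_{\bk\ne\mathbf 0}Y_\bk,
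\]
where the $\xi_{\bk,\bn}$ are independent and uniform on $[-1,1]^2$. For $\bj\in\cK$ consider the random equation given by
\[
Z_\bk=Y_\bk+\mathbf 1_{\{\bk=\bj\}}S_q .
\]
Condition \eqref{eq:Z} holds by \eqref{eq:herm} and \eqref{eq:S}. Let $\Prob_\bj$ be the joint law of $q$, $(Z_\bk)_{\bk\ne\mathbf 0}$ and the internal randomness of the algorithm. These variables determine $Z_{\mathbf 0}$ through \eqref{eq:Z}. So they determine the equation and the whole run of the algorithm, in a way that does not depend on $\bj$.

For $\bj\ne\mathbf 0$ and given $q$, the laws $\Prob_\bj$ and $\Prob_{\mathbf 0}$ differ by shifting each $\xi_{\bj,\bn}$ by $e^{AM}(1+|\bn|)^{d+4}\int S_q\varphi_\bn$. The total variation distance of two product measures is at most the sum of the distances of their factors. Applying the operator $|x|^2-\sum_i\partial_i^2$ to $S_q$ a total of $2d+5$ times shows that $|\int S_q\varphi_\bn|\le C(1+|\bn|)^{-2d-5}[S_q]_m$ for some $m=m(d)$. Hence, by \eqref{eq:S} and for $A$ large,
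\begin{equation}\label{eq:tv}
d_{TV}(\Prob_\bj,\Prob_{\mathbf 0})\le\sup_q\ e^{AM}\sum_\bn(1+|\bn|)^{d+4}\Big|\int S_q\varphi_\bn\Big|\le e^{(C-A)M}\le\frac14 .
\end{equation}
The constant $A$ is now fixed.

Suppose that the algorithm makes at most $n$ kernel queries on average, for each equation in $\mathcal C$. Let $n_\bj$ count its queries with index $\bj$ or $\bj'$. There is $\bj\in\cK$ such that $n_\bj$ has mean at most $n/|\cK|$ under $\Prob_{\mathbf 0}$. By Markov's inequality, the event
\[
\mathcal E=\big\{n_\bj\le8n/|\cK|,\quad\|\widetilde\mu-\mu_T^q\|_2\le4\eps\big\}
\]
has $\Prob_{\mathbf 0}(\mathcal E)\ge1-\frac18-\frac1{16}$. By \eqref{eq:tv}, $\Prob_\bj(\mathcal E)>\frac12$.

\medskip\noindent\emph{Step 4: counting dimensions.}
Suppose that
\begin{equation}\label{eq:few}
8N_d\,n/|\cK|\le N-1 .
\end{equation}
Work under $\Prob_\bj$, and condition on all the $Y_\bk$ and on the internal randomness. Then $q$ is still uniform on its ball. Only the queries counted by $n_\bj$ depend on $q$, each through $N_d$ linear functionals. Stop the algorithm just before $n_\bj$ would exceed $8n/|\cK|$. It then uses at most $N-1$ adaptively chosen linear functionals of $q$.

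Orthonormalise these functionals in the order of their appearance, skip the redundant ones, and complete them to an orthonormal basis $q_1,\dots,q_N$ of $Q$. Put $y_i=\int q\,q_i$. Each $q_i$ is a measurable function of $y_1,\dots,y_{i-1}$. The map $q\mapsto y$ preserves norms. By successive conditioning it also preserves the standard Gaussian law, and hence every law with a radial density. So $y$ is uniform on the ball of radius $\eta$ in $\R^N$.

On $\mathcal E$, the output $\widetilde\mu$ is a function of $y_1,\dots,y_{N-1}$. By \eqref{eq:muq} and \eqref{eq:inverse}, the error condition in $\mathcal E$ confines $y_N$ to an interval determined by $y_1,\dots,y_{N-1}$. The length of this interval is at most $8\eps e^{CM}/(1-e^{-T})$. The ball contains the double cone over its equator. So the ratio of the $(N-1)$-dimensional volume of the equator to the volume of the ball is at most $N/(2\eta)$. Therefore
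\[
\Prob_\bj(\mathcal E)\le\frac{N}{2\eta}\cdot\frac{8\eps\,e^{CM}}{1-e^{-T}}\le\eps\,e^{C_2M},
\]
where $C_2$ depends only on $d$ and $T$.

For small $\eps$, let $M$ be the largest multiple of $4$ with $\eps e^{C_2M}\le\frac12$. The last bound then contradicts Step~3, so \eqref{eq:few} is false. Thus
\[
n>\frac{|\cK|\,(N-1)}{8N_d}\ge cM^{2d}\ge c'|\log\eps|^{2d}.\qedhere
\]
\end{proof}

\section{Conclusions}

Under the hypotheses of \cite{BST} for the Hermite basis, and with pointwise access to the initial density, the marginal densities of \eqref{eq:mv} can be computed deterministically at polylogarithmic cost. The number of kernel queries required has exact order $|\log\eps|^{2d}$. The randomised complexity of expectations of $C^2_b$ payoffs has exact order $\eps^{-2d/(d+4)}$, the same as for integration against a known Gaussian density.

These are asymptotic statements in exact arithmetic, and we report no numerical experiments. The constants depend on $d$ and $T$, and the exponents grow with $d$. So the method does not replace particle methods in high dimension, or for initial laws without a smooth density. We leave open whether the total cost can be lowered to the order $|\log\eps|^{2d}$ of the queries, and whether the query exponent $2d/\theta$ is optimal for $\theta<1$.

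\end{document}
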